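\documentclass[11pt,a4paper]{amsart}

\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\CC}{{\mathbb{C}}}
\newcommand{\ZZ}{{\mathbb{Z}}}

\title[Convergence of the time-domain Helmholtz preconditioner]
{A short convergence proof for the time-domain Helmholtz preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  A discrete Helmholtz equation $HU=F$ can be solved approximately by
  running a leapfrog scheme while a time-harmonic source is slowly
  switched on. Stolk constructed such a scheme and proved that its output
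  tends to the exact discrete solution, provided $H$ is non-singular, the
  switching is smooth and the usual stability conditions hold. We derive
  this theorem in a few lines from the leapfrog energy estimate, by
  differencing the recursion for the envelope of the solution. No Green's
  function, Fourier transform or distribution theory is needed, and the
  argument gives a rate of convergence also when damping is present. For
  undamped systems we give a short proof of Stolk's finer error estimates,
  in corrected form. Counterexamples show that each correction is necessary.
\end{abstract}

\maketitle

\section{Introduction}

Discretized Helmholtz equations are large indefinite linear systems
\begin{equation} \label{eq:system}
  H U = F , \qquad U, F \in \CC^N .
\end{equation}
One way to solve them with little memory is to regard $U$ as the amplitude
of a time-harmonic solution of a wave equation, and to compute that solution
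by time stepping. Controllability methods \cite{BGP,GNTT} and the WaveHoltz
iteration \cite{AGR,RRA} are of this type. It helps to turn on the source
gradually, a suggestion that \cite{GNTT} attributes to Mur.

This paper concerns the method of Stolk \cite{Stolk}. For a matrix $H$ with
symmetric real part and symmetric positive semidefinite imaginary part, he
constructs a leapfrog recursion whose time-harmonic solutions solve
(\ref{eq:system}) exactly. Raising the source from $0$ to $F$ over $T$
periods yields an approximate solution $S_T F$, and $S_T$ is used to
precondition GMRES. His main theoretical result
\cite[Theorem~4]{Stolk} is that
\begin{equation} \label{eq:main}
  \lim_{T \to \infty} S_T = H^{-1}
\end{equation}
if $H$ is non-singular, the stability conditions (\ref{eq:stability}) below
hold, and the source is turned on by a $C^\infty$ window function. For
$\Im H = 0$ he also estimates the error in terms of $T$ and the eigenvalues
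of $H$ \cite[Theorem~5]{Stolk}.

The only earlier proofs of these results known to us are the original ones.
They start from the Fourier transform of the causal Green's function. The
Green's function may grow, so its transform is a matrix valued distribution
on the circle. The operator $S_T$ is written as a convolution with this
distribution, the kernel is expanded by Poisson summation, and the integrals
are localized by cutoff functions. The error estimates require in addition a
region by region study of delta functions, principal values and their
derivatives.

Our proof of (\ref{eq:main}) stays in the time domain. Let $v$ be the
computed solution with the oscillating factor removed. The recursion says
that $Hv$ equals the source amplitude, up to first differences of $v$.
Because the coefficients are constant, the first differences are controlled
in the same way by the second, and the second by the third. The third
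differences solve the recursion with a source of size $T^{-3}$, and the
energy estimate loses only a factor $T^2$. Hence the error is $O(T^{-1})$.
Further differencing gives $O(T^{-p})$ for smooth windows that equal
$1 + O(|s|^p)$ near their maximum, with or without damping.

The finer estimates for $\Im H = 0$ have hypotheses on the Fourier transform
of the window, and here we keep two ideas from \cite{Stolk}: Fourier
inversion of the window, and Taylor expansion against its vanishing moments.
The new step is to insert a factor that cancels the poles of the transfer
function and leaves the integral unchanged. Only absolutely convergent
integrals then occur. For some values of the parameters the estimates
printed in \cite[Theorem~5]{Stolk} are false. We prove them for all the
other values, and give the correct rates in the exceptional cases.

Trading smoothness of slowly varying data for powers of a small parameter is
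an old idea. It underlies Euler's transformation of series \cite{Hardy}, the
adiabatic theorem \cite{Kato}, Kreiss's bounded derivative principle
\cite{Kreiss} and the fast convergence of weighted Birkhoff averages
\cite{DY}. Our differencing argument is an instance of it. No result from
these works, or from \cite{Stolk}, is used in the proofs.

Section~\ref{sec:method} recalls the method. In section~\ref{sec:analysis}
we prove (\ref{eq:main}), which takes
subsections~\ref{subsec:stability} and~\ref{subsec:convergence}, and then the
finer estimates. Section~\ref{sec:backward} covers the variant of the scheme
for non-diagonal damping, and is followed by some concluding remarks. The
counterexamples are in an appendix.

\section{Method}
\label{sec:method}

We recall the definitions of \cite[section~2]{Stolk}, in a notation that
suits the proofs.

\subsection{The frequency-adapted recursion}

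Let $\omega > 0$ and write
\[
  H = -\omega^2 I + i \omega B + A
\]
with $A$ and $B$ real symmetric. Fix a time step $\Delta t$ such that
$\theta = \omega \Delta t$ lies in $(0,\pi)$, and set
\begin{equation} \label{eq:KL}
  \kappa = \frac{2 - 2\cos\theta}{\omega^2} , \qquad
  K = \kappa A , \qquad
  L = \frac{\kappa \omega}{\sin\theta} B .
\end{equation}
(Our $\kappa$ is the quantity $\Delta t^2/\alpha$ of \cite{Stolk}.) The
recursion is
\begin{equation} \label{eq:recursion}
  (I + \tfrac12 L) u_{n+1} + (K - 2I) u_n + (I - \tfrac12 L) u_{n-1} = g_n ,
\end{equation}
and the stability conditions are
\begin{equation} \label{eq:stability}
  \text{$K$, $L$ positive semidefinite}, \qquad
  \text{$4I - K$ positive definite}.
\end{equation}
The constants in (\ref{eq:KL}) are chosen so that
\begin{equation} \label{eq:symbol}
  e^{i\theta} (I + \tfrac12 L) + (K - 2I) + e^{-i\theta} (I - \tfrac12 L)
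  = (2\cos\theta - 2) I + i \sin\theta \, L + K = \kappa H .
\end{equation}

\subsection{The approximate solution operator}

\begin{definition}
  A \emph{window} is an even continuous function $\chi : \RR \to \RR$ that
  is non-increasing on $[0,1]$, equals $1$ at $0$ and vanishes on
  $[1,\infty)$.
\end{definition}

\begin{definition} \label{def:ST}
  Let $\chi$ be a window and let $T > 0$ be such that the number of steps
  $M = 2\pi T/\theta$ is an integer. Given $F \in \CC^N$, let $u_n$,
  $n \in \ZZ$, be the solution of (\ref{eq:recursion}) with
  \[
    g_n = \kappa a_n e^{in\theta} F , \qquad a_n = \chi(1 - n/M) , \qquad
    u_n = 0 \text{ for } n \le 0 .
  \]
  Then $S_T F = e^{-iM\theta} u_M$.
\end{definition}

Since $a_n = 0$ for $n \le 0$, the recursion holds for all $n \in \ZZ$. In
\cite{Stolk} this operator is called $S_T^{\rm acd}$.

\section{Analysis}
\label{sec:analysis}

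We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm
and $\nabla x_n = x_n - x_{n-1}$. The letters $C$ and $c$ denote positive
constants that do not depend on $T$.

\subsection{Stability}
\label{subsec:stability}

We use the standard leapfrog energy, which up to a factor $4$ is the one in
\cite[Theorem~1]{Stolk}.

\begin{lemma} \label{lem:stability}
  Assume (\ref{eq:stability}) and let $\epsilon = 1 - \|K\|/4 > 0$. If $u$
  solves (\ref{eq:recursion}) with an arbitrary right-hand side $g$, and
  $u_n = 0$ for $n \le 0$, then
  \[
    |u_n| \le \frac{2n}{\epsilon} \sum_{0 \le m < n} |g_m| , \qquad n \ge 0 .
  \]
\end{lemma}

\begin{proof}
  Let $d_n = \nabla u_n$ and
  $E_n = |d_n|^2 + \Re \langle K u_n, u_{n-1} \rangle$. By polarization,
  \[
    E_n = |d_n|^2 - \tfrac14 \langle K d_n, d_n \rangle
    + \tfrac14 \langle K (u_n + u_{n-1}), u_n + u_{n-1} \rangle
    \ge \epsilon |d_n|^2 .
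  \]
  The recursion reads
  $d_{n+1} - d_n + \frac12 L (d_{n+1} + d_n) + K u_n = g_n$. Take the real
  part of the inner product with $d_{n+1} + d_n = u_{n+1} - u_{n-1}$. The
  term with $L$ is nonnegative, so
  \[
    E_{n+1} - E_n \le |g_n| \, |d_{n+1} + d_n| .
  \]
  Summing from $E_0 = 0$ shows that $D = \max_{m \le n} |d_m|$ satisfies
  $\epsilon D^2 \le 2 D \sum_{0 \le m < n} |g_m|$. Finally $|u_n| \le nD$.
\end{proof}

\subsection{Convergence of $S_T$}
\label{subsec:convergence}

The case $p=1$ of the following theorem contains \cite[Theorem~4]{Stolk}.

\begin{theorem} \label{th:convergence}
  Let $H$ be non-singular and assume (\ref{eq:stability}). Let $p \ge 1$ be
  an integer and $\chi$ a $C^{p+2}$ window with $\chi(s) = 1 + O(|s|^p)$ as
  $s \to 0$. Then
  \[
    \| S_T - H^{-1} \| \le C T^{-p} .
  \]
  In particular $S_T \to H^{-1}$ for every $C^3$ window.
\end{theorem}

\begin{proof}
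  Let $|F| = 1$ and $v_n = e^{-in\theta} u_n$, so that $S_T F = v_M$. By
  (\ref{eq:symbol}), the recursion for $u$ is equivalent to
  \begin{equation} \label{eq:envelope}
    H v_n = a_n F - P \nabla v_{n+1} + Q \nabla v_n ,
  \end{equation}
  where $P = \kappa^{-1} e^{i\theta} (I + \frac12 L)$ and
  $Q = \kappa^{-1} e^{-i\theta} (I - \frac12 L)$. The coefficients do not
  depend on $n$, so (\ref{eq:envelope}) remains true when $(v,a)$ is
  replaced by $(\nabla^j v, \nabla^j a)$. Put
  \[
    m_j = \max_{M \le n \le M+j} |\nabla^j v_n| .
  \]

  First take $j = p+2$. The sequence $e^{in\theta} \nabla^j v_n$ vanishes
  for $n \le 0$ and solves (\ref{eq:recursion}) with right-hand side
  $\kappa (\nabla^j a_n) e^{in\theta} F$. Since
  $|\nabla^j a_n| \le M^{-j} \sup |\chi^{(j)}|$, Lemma~\ref{lem:stability}
  gives
  \[
    m_{p+2} \le C M^2 M^{-p-2} = C M^{-p} .
  \]

  Next take $1 \le j \le p+1$. We have $a_n = 1 + O(M^{-p})$ for
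  $|n - M| \le j$, hence $\nabla^j a_n = O(M^{-p})$ for $M \le n \le M+j$.
  Multiplying the differenced equation (\ref{eq:envelope}) by $H^{-1}$ gives
  \[
    m_j \le C ( M^{-p} + m_{j+1} ) .
  \]
  Therefore $m_1 \le C M^{-p}$. As $a_M = 1$, equation (\ref{eq:envelope})
  at $n = M$ yields $|v_M - H^{-1} F| \le C m_1 \le C T^{-p}$.
\end{proof}

\subsection{Speed of convergence without damping}
\label{subsec:speed}

Now let $\Im H = 0$. An orthonormal eigenbasis of $H$ decouples the
recursion, and on the eigenspace of $\lambda$ the operator $S_T$ is a scalar
$s_T(\lambda)$. It suffices to study the scalar problem $H = \lambda$,
uniformly in $\lambda$, with $\omega$ and $\Delta t$ fixed. The stability
conditions become $-\omega^2 \le \lambda < 4/\kappa - \omega^2$.

Let $\widehat\chi(\sigma) = \int \chi(s) e^{-i\sigma s} \, ds$. Following
\cite{Stolk} we assume that, for integers $N_1 \ge 3$ and $N_2 \ge 1$,
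\begin{equation} \label{eq:hyp}
  \widehat\chi(\sigma) = O(|\sigma|^{-N_1}) , \qquad
  \int |\sigma^{N_2} \widehat\chi| \, d\sigma < \infty , \qquad
  \int \sigma^j \widehat\chi \, d\sigma = 0 \quad (1 \le j < N_2) .
\end{equation}

\begin{theorem} \label{th:speed}
  Let $\chi$ be a window satisfying (\ref{eq:hyp}), let
  $N_* = \max(N_1,N_2)$, and let
  $-\omega^2 < \gamma < 0 < \delta < 4/\kappa - \omega^2$. The following
  hold with $C$ independent of $\lambda$ and $T$.

  Case (I): If $\lambda \in [-\omega^2,\gamma]$, then
  \begin{equation} \label{eq:caseI}
    |s_T(\lambda) - \lambda^{-1}| \le C \, T^{-\min(N_*-2,N_2)} .
  \end{equation}

  Case (II): If $\lambda \in [\gamma,\delta]$ and $T|\lambda| \ge 2$, then
  \begin{equation} \label{eq:caseII}
    |s_T(\lambda) - \lambda^{-1}| \le
    \frac{C}{|\lambda|} \, (T|\lambda|)^{-\min(N_*-1,N_2)} \cdot
    \begin{cases}
      \log(T|\lambda|) & \text{if $N_1 = N_2+1$,} \\
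      1 & \text{otherwise.}
    \end{cases}
  \end{equation}
\end{theorem}

\begin{proof}
  We first derive a formula for the error. Write $K = 2 - 2\cos\nu$ with
  $0 \le \nu < \pi$, so that $\kappa\lambda = 2\cos\theta - 2\cos\nu$.
  Solving the scalar recursion gives
  \begin{equation} \label{eq:sT}
    s_T = \kappa \sum_{n \ge 0} \chi(n/M) \, \phi_n e^{-in\theta} ,
    \qquad \text{where} \qquad
    \sum_{n \ge 0} \phi_n w^n = \frac{w}{(1 - w e^{i\nu})(1 - w e^{-i\nu})} .
  \end{equation}
  Only the $\phi_n$ with $n < M$ enter $s_T$. They do not change if the
  power series is multiplied by
  $b = (1 - w^M e^{iM\nu})(1 - w^M e^{-iM\nu})$, which turns it into the
  polynomial
  \[
    w D_+ D_- , \qquad D_\pm = \sum_{0 \le n < M} (w e^{\pm i\nu})^n .
  \]
  From now on $w = e^{i(\sigma/M - \theta)}$, so that $b$ and $D_\pm$ are
  functions of $\sigma$. By Fourier inversion,
  $\chi(n/M) e^{-in\theta} = \frac1{2\pi} \int \widehat\chi \, w^n d\sigma$.
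  Hence $\lambda s_T = \frac1{2\pi} \int \widehat\chi \, b h \, d\sigma$,
  where
  \[
    h(\sigma) = \frac{\kappa\lambda}{2\cos(\theta - \sigma/M) - 2\cos\nu} ,
    \qquad b h = \kappa \lambda \, w D_+ D_- .
  \]
  Let $q$ be the Taylor polynomial of $h$ at $0$ of degree $N_2 - 1$. By the
  moment conditions, $\frac1{2\pi} \int \widehat\chi \, q = h(0) = 1$.
  Moreover $b - 1$ is a linear combination of $e^{i\sigma}$ and
  $e^{2i\sigma}$. Thus $\int \widehat\chi \, (b-1) q$ is a combination of
  derivatives of $\chi \in C^{N_2}$ at the points $1$ and $2$, and it
  vanishes. We obtain
  \begin{equation} \label{eq:error}
    \lambda s_T - 1 = \frac{1}{2\pi} \int \widehat\chi \, b \, (h - q) \, d\sigma .
  \end{equation}

  Put $R = \kappa|\lambda| M/16 \le M/4$. For complex $|\sigma| \le 2R$ the
  denominator of $h$ differs from $\kappa\lambda$ by at most
  $4|\sigma|/M \le \kappa|\lambda|/2$, so $|h| \le 2$. By Cauchy's estimate
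  the $j$-th Taylor coefficient of $h$ has modulus at most $2 (2R)^{-j}$.
  Therefore $4 (|\sigma|/R)^{N_2}$ bounds $|h - q|$ when $|\sigma| \le R$,
  and bounds $|q|$ when $|\sigma| \ge R$. Since $|b| \le 4$ on $\RR$,
  equation (\ref{eq:error}) gives
  \begin{equation} \label{eq:split}
    |\lambda s_T - 1| \le C R^{-N_2} + Y , \qquad
    Y = \int_{|\sigma| > R} |\widehat\chi| \, |bh| \, d\sigma .
  \end{equation}
  The second and the first condition in (\ref{eq:hyp}) give, respectively,
  \begin{equation} \label{eq:tail}
    Y \le C R^{-N_2} \sup_\RR |bh| , \qquad
    Y \le C R^{-N_1} \sup_J \int_J |bh| \, d\sigma ,
  \end{equation}
  where $J$ runs over the intervals of length $R$. For the latter bound, sum
  over the sets $jR \le |\sigma| \le (j+1)R$, $j \ge 1$.

  In case (I) we have $R \ge cM$. Clearly $|D_\pm| \le M$, and by Parseval's
  identity the integral of $|D_\pm|^2$ over a period, of length $2\pi M$,
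  equals $2\pi M^2$. Both suprema in (\ref{eq:tail}) are thus at most
  $CM^2$. So $Y \le C M^{2 - N_*}$, which proves (\ref{eq:caseI}).

  In case (II) we have $\sin\nu \ge c$. The two numbers
  $|1 - w e^{\pm i\nu}|$ have sum at least $2\sin\nu$, so at each real
  $\sigma$ one of $|D_\pm|$ is at most $2/\sin\nu$. Hence
  \[
    |bh| \le C \frac{R}{M} ( |D_+| + |D_-| ) .
  \]
  The usual bound for a geometric sum is $|D_\pm| \le M \min(1, \pi/t)$,
  with $t$ the distance from $\sigma$ to $M(\theta \mp \nu) + 2\pi M \ZZ$.
  The suprema in (\ref{eq:tail}) are therefore at most $CR$ and
  $CR \log(2+R)$, and
  \[
    Y \le C \min \big( R^{1-N_2} , \, R^{1-N_1} \log(2+R) \big) .
  \]
  Use the first bound if $N_1 \le N_2$ and the second otherwise. If
  $N_1 \ge N_2 + 2$, the second is absorbed by the term $R^{-N_2}$ in
  (\ref{eq:split}). As $R$ is a fixed multiple of $T|\lambda|$, this proves
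  (\ref{eq:caseII}).
\end{proof}

\subsection{Discussion}
\label{subsec:discussion}

We compare Theorem~\ref{th:speed} with \cite[Theorem~5]{Stolk}. That theorem
also requires $\widehat\chi'$ and $\widehat\chi''$ to be
$O(|\sigma|^{-N_1})$. We did not use this. It follows from (\ref{eq:hyp}) in
any case, because $2\pi \widehat\chi = \widehat\chi * \widehat\varphi$ for
every $\varphi \in C_c^\infty$ equal to $1$ on $[-1,1]$.

The printed statement has $\lambda$ for $\lambda^{-1}$ on the left-hand
sides, an evident misprint. Its exponents are $\min(N_1+2,N_2)$ in case (I)
and $\min(N_1+1,N_2)$ in case (II), and there is no logarithm.
Theorem~\ref{th:speed} gives these estimates when $N_1 \ge N_2+2$. It also
gives them when $N_2 \ge N_1+4$ in case (I), and when $N_2 \ge N_1+2$ in
case (II). For every other pair $(N_1,N_2)$ the printed estimate is false,
by Proposition~\ref{prop:sharp} in the appendix.

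The proof in \cite{Stolk} suggests that $\min(N_1-2,N_2)$ and
$\min(N_1-1,N_2)$ were intended. Theorem~\ref{th:speed} implies the
estimates with these exponents, except in case (II) with $N_1 = N_2+1$.
There Proposition~\ref{prop:sharp} shows that the logarithm cannot be
omitted. On either reading, then, the estimates are recovered for all pairs
$(N_1,N_2)$ for which they hold.

\section{The scheme for non-diagonal damping}
\label{sec:backward}

To keep the time stepping explicit for non-diagonal $B$, Stolk
\cite[section~6]{Stolk} also considers the recursion
\begin{equation} \label{eq:backward}
  u_{n+1} + (K + L - 2I) u_n + (I - L) u_{n-1} = g_n ,
\end{equation}
with $L$ as in (\ref{eq:KL}) and now $K = \kappa A - (1 - \cos\theta) L$.
Let $S_T^{\rm abd}$ be the operator obtained by using (\ref{eq:backward}) in
Definition~\ref{def:ST}. The next result contains \cite[Theorem~7]{Stolk}.

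\begin{theorem} \label{th:backward}
  Let $H$ be non-singular, $K$ and $L$ positive semidefinite and
  $4I - K - 2L$ positive definite. If $p$ and $\chi$ are as in
  Theorem~\ref{th:convergence}, then
  $\| S_T^{\rm abd} - H^{-1} \| \le C T^{-p}$.
\end{theorem}

\begin{proof}
  With $d_n = \nabla u_n$, equation (\ref{eq:backward}) reads
  \[
    (I - \tfrac12 L)(d_{n+1} - d_n) + \tfrac12 L (d_{n+1} + d_n) + K u_n = g_n .
  \]
  Replace $|d_n|^2$ by $\langle (I - \frac12 L) d_n, d_n \rangle$ in the
  definition of $E_n$. The proof of Lemma~\ref{lem:stability} then applies
  with $\epsilon = \frac14 \lambda_{\min}(4I - K - 2L)$. Since
  $e^{i\theta} I + (K + L - 2I) + e^{-i\theta} (I - L) = \kappa H$, equation
  (\ref{eq:envelope}) holds with $P = \kappa^{-1} e^{i\theta} I$ and
  $Q = \kappa^{-1} e^{-i\theta} (I - L)$. The proof of
  Theorem~\ref{th:convergence} used nothing else about the scheme.
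\end{proof}

\section{Concluding remarks}

The constant in Theorem~\ref{th:convergence} depends on the matrices only
through upper bounds for $\|H^{-1}\|$, $\|L\|$ and $1/(4 - \|K\|)$. The
dimension $N$ does not enter, and $K$ and $L$ need not commute. Because
windows are even, every $C^4$ window is allowed with $p = 2$. A $C^\infty$
window that is constant near $0$ is allowed with every $p$.

The computations in \cite{Stolk} use a sine-squared taper, which is not
$C^2$ and so falls outside \cite[Theorem~4]{Stolk}. It is $C^1$ and
piecewise smooth, so $\sum_n |\nabla^3 a_n| = O(M^{-2})$. That is all
Lemma~\ref{lem:stability} requires, and the proof of
Theorem~\ref{th:convergence} with $p=1$ covers this window as well.

\appendix

\section{Counterexamples for subsection~\ref{subsec:discussion}}

This appendix shows that the differences between Theorem~\ref{th:speed} and
\cite[Theorem~5]{Stolk} are unavoidable. It is not needed for the proofs of
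Theorems~\ref{th:convergence}--\ref{th:backward}.

\begin{proposition} \label{prop:sharp}
  Let $\theta = \pi/2$ and $3 \le N_1 \le N_2 + 1$. Fix
  $\lambda = -\omega^2$ in case (I) and $\lambda = -\omega^2/\sqrt2$ in case
  (II), and let $r(T)$ be the right-hand side of (\ref{eq:caseI}) or
  (\ref{eq:caseII}), respectively. In each case there is a window satisfying
  (\ref{eq:hyp}) for which $s_T(\lambda) - \lambda^{-1}$ is not
  $O(r(T)/\log T)$ as $T \to \infty$.
\end{proposition}

\begin{proof}
  Let $\chi_0$ be a $C^\infty$ window equal to $1 - s^{2N_2}$ on
  $[-\frac12,\frac12]$. Let $X$ be the Banach space of real even $C^1$
  functions $\eta$, supported in $[-\frac12,\frac12]$, with $\eta(0) = 0$ and
  \[
    \|\eta\|_X = \sup_\sigma |\sigma^{N_1} \widehat\eta|
    + \int |\sigma^{N_2} \widehat\eta| \, d\sigma
    + \sup_{s \ne 0} |s|^{1-2N_2} |\eta'(s)| < \infty .
  \]
  If $\|\eta\|_X \le 1$, the last term ensures that $\chi_0 + \eta$ is
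  non-increasing on $[0,1]$ and equals $1 + O(s^{2N_2})$ near $0$. It is
  thus a window satisfying (\ref{eq:hyp}). By (\ref{eq:sT}), adding $\eta$
  to $\chi_0$ changes $s_T$ by
  \[
    \ell_M(\eta) = \kappa \sum_{n \ge 0} \eta(n/M) \, \phi_n e^{-in\theta} .
  \]
  If the proposition were false, then $\ell_M(\eta) = O(r(T)/\log T)$ for
  every $\eta \in X$. By the uniform boundedness principle this would hold
  uniformly on bounded subsets of $X$. It therefore suffices to find a
  bounded sequence $\eta_M$ in $X$ with $\Re \ell_M(\eta_M) \ge c \, r(T)$
  for large $M$.

  Let $\psi$ be a $C^\infty$ window that equals $1$ on $[0,\frac14]$ and $0$
  on $[\frac12,\infty)$. Put $\rho = \sqrt M$ in case (II) with
  $N_1 = N_2+1$, put $\rho = 4$ otherwise, and let
  \[
    \zeta(s) = \frac{\psi(s) - \psi(\rho s)}{s} .
  \]
  This function is odd, nonnegative for $s > 0$, zero for
  $|s| \le 1/(4\rho)$, and equal to $1/s$ on $[1/(2\rho), 1/4]$. Integrating
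  $i \widehat\zeta'(\sigma) = \widehat\psi(\sigma)
  - \rho^{-1} \widehat\psi(\sigma/\rho)$ from $\pm\infty$ gives
  $|\widehat\zeta(\sigma)| \le C_k (1 + |\sigma|/\rho)^{-k}$ for every $k$.

  In case (II), $\nu = \pi/4$ and $\phi_n = \sin(n\nu)/\sin\nu$. Take
  \[
    \eta_M(s) = M^{-N_*} \zeta(s) \sin(M\nu s) \cos(M\theta s) .
  \]
  Then $\widehat\eta_M$ is a combination of four translates of
  $M^{-N_*} \widehat\zeta$ by amounts $O(M)$, and
  $|\eta_M'(s)| \le C M^{1-N_*}/|s|$. Hence
  \[
    \|\eta_M\|_X \le C M^{-N_*}
    \big( M^{N_1} + \rho M^{N_2} + \rho^{2N_2} M \big) \le C .
  \]
  All terms of
  \[
    \Re \ell_M(\eta_M) = \frac{\kappa M^{-N_*}}{\sin\nu}
    \sum_{n \ge 0} \zeta(n/M) \sin^2(n\nu) \cos^2(n\theta)
  \]
  are nonnegative. Those with $n \equiv 2 \pmod 4$ and
  $M/(2\rho) \le n \le M/4$ contribute at least
  $c M^{1-N_*} \log\rho \ge c \, r(T)$.

  In case (I), $\nu = 0$ and $\phi_n = n$. Take
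  $\eta_M(s) = M^{-N_*} s \zeta(s) \cos(M\theta s)$. Here $s\zeta(s)$ is a
  fixed smooth function vanishing near $0$, so $\|\eta_M\|_X \le C$ as
  before. Again all terms of $\Re \ell_M(\eta_M)$ are nonnegative, and those
  with even $n \in [M/8, M/4]$ contribute at least
  $c M^{2-N_*} \ge c \, r(T)$.
\end{proof}

\end{document}
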